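# k-Valued Non-Associative Lambek Grammars are Characterized by Equations in the Free Quasigroup

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret proved that k-valued non-associative Lambek (NL) grammars without product are learnable from generalized functor-argument (FA) structures. Their proof attaches a deduction table to each grammar and counts the tables. It does not say which tables, and hence which languages, come from grammars.

We answer this question. We show that (i) a table comes from an NL grammar exactly when equal primitive types behave alike in it and its equations are solvable by product-free elements of the free quasigroup. This characterizes the k-valued NL languages for every k and computes types from a table. It follows that (ii) every sample consistent with a rigid grammar lies in a least rigid language, whose table is computable in polynomial time, whereas (iii) deciding consistency is NP-complete.

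We also characterize grammars with product: (iv) their k-valued languages of well-bracketed strings are exactly the regular tree languages satisfying the corresponding quasigroup condition. Hence (v) with product, three types per word generate every context-free language without the empty string, and two do not. The k-valued hierarchy, which is infinite without product, has exactly three levels with it.

*Key words:* grammatical inference, categorial grammars, non-associative Lambek calculus, unification, quasigroups, generative capacity

## 1 Introduction

Learning a categorial grammar means finding types for words. For classical categorial grammars (AB grammars) this task is well understood. A sample of functor-argument structures yields equations between types, and the algorithm of Buszkowski and Penn [1] solves them by unification. On this basis Kanazawa [2] showed that k-valued AB grammars, which have at most k types per word, are learnable in Gold's model [3].

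In the non-associative Lambek calculus [4], an argument need only *derive* the type that its functor expects. Rigid (1-valued) NL grammars are not learnable from strings or from well-bracketed strings [5,6]. Béchet and Foret [7] nevertheless proved that k-valued NL grammars without product are learnable from generalized FA structures. They record in a finite table which results can serve as which arguments, and observe that there are finitely many tables of each arity.

This counting argument does not describe the languages being learned. It gives no way to decide whether a sample has a grammar, and no way to find types other than enumeration. All three questions depend on knowing which tables can be realized by types. The constraints involved are circular, since an argument type must be derivable from types that may contain it. They are also partly negative, since an empty cell of the table demands that a sequent be underivable.

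We show that the evident necessary conditions are sufficient. The main one asks for a solution of the equations of Buszkowski and Penn in which each application may be read in either direction. Once such a solution exists, the table can be realized exactly, with no additional lexical ambiguity. With product, the table can be replaced by an arbitrary finite tree automaton.

The closest earlier work concerns conjoinability. Two types have a common upper bound in the associative calculus exactly when they are equal in the free group (Pentus [8]). Foret [9] proved the analogue for NL and free quasigroups. Such bounds may use product, and nothing controls which other types derive them. In the associative calculus, Safiullin [10] (see also [11]) obtained this control by protecting bounds with new primitive types. He concluded that rigid grammars with a compound main type generate all context-free languages without the empty string. We borrow that general idea, but the constructions and the answers differ in NL. Without product, the k-valued hierarchy is strict for NL [12], as it is for AB [2]. Rigid AB grammars represent all context-free languages up to a homomorphic encoding [13]. Our result with product needs no encoding.

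Section 2 recalls the definitions. Section 3 introduces values and abstract deduction tables. Section 4 proves the realization theorem, and Section 5 applies it to learning. Section 6 treats the calculus with product. Section 7 summarizes the results.

## 2 Background

### 2.1 NL grammars

Types are built with $/$ and $\backslash$ from a countably infinite set $Pr$ of primitive types, which contains the main type $S$. There is no product before Section 6. Antecedents of sequents are non-empty binary trees of types. NL has the axioms $A\vdash A$, the rules

$$\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\qquad\qquad\frac{\Gamma\vdash B\quad\Delta[A]\vdash C}{\Delta[(A/B,\Gamma)]\vdash C},$$

and their mirror images for $\backslash$. Cut is admissible [4]. From now on, $\Gamma\vdash A$ means that the sequent is derivable.

**Definition 1 (Grammars)** A grammar $G$ assigns a finite set of types to each word of a finite alphabet $\Sigma$. It is *k-valued* if these sets have at most $k$ elements, and *rigid* if it is 1-valued. The language $\mathcal{BL}(G)$ consists of the binary trees over $\Sigma$ whose leaves can be replaced by assigned types so that the resulting tree derives $S$. The string language $\mathcal L(G)$ consists of their yields.

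We use one notation for both divisions:

$$\langle C\rangle^{+}B=C/B,\qquad\langle C\rangle^{-}B=B\backslash C.$$

### 2.2 Generalized FA structures

An FA structure is a binary tree over $\Sigma$ whose internal nodes are labelled $FApp$ or $BApp$. We put the functor first by writing $App^{+}(F,F')=FApp(F,F')$ and $App^{-}(F,F')=BApp(F',F)$.

**Definition 2 (FA languages [7])** A word has each of the types that $G$ assigns to it. The structure $App^d(F,F')$ has type $C$ if $F$ has a type $\langle C\rangle^dB$ and $F'$ has a type $A$ with $A\vdash B$. The language $\mathcal{FL}(G)$ consists of the structures of type $S$.

Erasing the node labels of $\mathcal{FL}(G)$ gives exactly $\mathcal{BL}(G)$ [7, Corollary 17]. A description of the FA languages therefore also describes the other two kinds of languages.

### 2.3 Learning

A *sample* is a finite set of FA structures. It is *consistent* with $G$ if it is included in $\mathcal{FL}(G)$. An algorithm *learns* a class of languages if, on every enumeration of a language of the class, its hypotheses are eventually equal to one fixed description of that language.

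## 3 Values and deduction tables

### 3.1 Types as sequences of operators

Every type has a unique form $\langle C_1\rangle^{d_1}\cdots\langle C_n\rangle^{d_n}p$ with $p\in Pr$. We call $\langle C_i\rangle^{d_i}$ its *operators*, $C_i$ its *labels* and $d_i$ their *signs*. The following lemma is a form of the analysis of NL by Aarts and Trautwein [14].

**Lemma 3** *For $p\in Pr$, $A\vdash p$ iff $A=p$. Moreover, $A\vdash\langle C\rangle^dB$ iff one of the following holds:*

1. *$A=\langle C'\rangle^dB'$ with $C'\vdash C$ and $B\vdash B'$;*
2. *$B=\langle C'\rangle^{-d}B'$ with $C'\vdash C$ and $A\vdash B'$.*

**Proof:** A cut-free derivation of $A\vdash p$ can only be an axiom.

Suppose that $\Gamma[(X,Y)]\vdash C$, where $X$ and $Y$ are types. We claim that $\Gamma[Z]\vdash C$ for some $Z$ such that either $X=Z/U$ and $Y\vdash U$, or $Y=U\backslash Z$ and $X\vdash U$. Consider the last rule of a cut-free derivation. If it is a left rule creating the pair $(X,Y)$, its premises give the claim. Otherwise the pair occurs intact in a premise, and we apply the induction hypothesis and then the same rule.

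Now $A\vdash C/B$ iff $(A,B)\vdash C$, and $A\vdash B\backslash C$ iff $(B,A)\vdash C$. The claim gives the two cases, and the left rules give the converse. ■

A *lift* is a pair of operators $\langle C\rangle^d\langle C'\rangle^{-d}$ with $C'\vdash C$. Sequences of lifts may be empty.

**Lemma 4**

- (a) *Let $u$ be a sequence of lifts and let $u'$ be obtained by deleting some of these lifts. If $A\vdash B$, then $u'A\vdash uB$.*
- (b) *If $p\vdash B$ with $p\in Pr$, then $B=up$ for a sequence of lifts $u$.*
- (c) *If $\langle C\rangle^dA\vdash B$, then $B=u\langle C'\rangle^dB'$, where $u$ is a sequence of lifts, $C\vdash C'$ and $B'\vdash A$.*

**Proof:** Let $\lambda$ be a lift and $A\vdash B$. Case 2 of Lemma 3 gives $A\vdash\lambda B$, and case 1, used twice, gives $\lambda A\vdash\lambda B$. This proves (a). For (b) and (c), apply Lemma 3 repeatedly. Each use of case 2 removes a lift from the front of $B$. ■

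### 3.2 Values

**Definition 5 (Values)** A type is *normal* if its labels are normal and it has no two consecutive operators $\langle x\rangle^d\langle x\rangle^{-d}$. Let $Q$ be the set of normal types. Let $\mathbb F$ be the free group on the symbols $\langle x\rangle^+$ for $x\in Q$, the inverse of $\langle x\rangle^+$ being $\langle x\rangle^-$.

A normal type is a reduced word of $\mathbb F$ followed by a primitive type. Thus $\mathbb F$ acts on $Q$ by left multiplication followed by reduction, written $g\cdot y$. The *value* of a type is defined by

$$[p]=p,\qquad[\langle C\rangle^dB]=\langle[C]\rangle^d\cdot[B].$$

In other words, $[A]$ is obtained by reducing $x/(y\backslash x)$ and $(x/y)\backslash x$ to $y$ everywhere in $A$. The set $Q$ is the product-free part of the free quasigroup of Section 6.

We use three facts. First, the action is free: $g\cdot y=y$ implies $g=1$. Second, $A\vdash B$ implies $[A]=[B]$, by induction using Lemma 3. Third, for $x,y,z\in Q$,

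$$y=\langle x\rangle^d\cdot z\quad\text{iff}\quad y\text{ is the type }\langle x\rangle^dz\ \text{ or }\ z\text{ is the type }\langle x\rangle^{-d}y.\tag{1}$$

### 3.3 Deduction tables

The next definition detaches the tables of [7, Definition 26] from grammars. It also records the primitive type in which each entry ends.

**Definition 6 (Tables)** A *table* $\tau$ consists of the following data.

- A finite set of *entries*. Each entry $e$ has a word of $\Sigma$, an arity $n_e\ge0$ and a *target* in $Pr$. Its *states* are the pairs $(e,i)$ with $0\le i\le n_e$. The state $(e,n_e)$ is *closed* and has the target of $e$. The other states are *open*. For an open state $t=(e,i)$, we write $t+1=(e,i+1)$.
- A sign $d_t$ for each open state $t$.
- A relation $s\triangleright t$, read "$s$ fills $t$", between states $s$ and open states $t$.

The table is *k-valued* if each word has at most $k$ entries.

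A word *reaches* $(e,0)$ for each of its entries $e$. The structure $App^d(F,F')$ reaches $t+1$ if $F$ reaches $t$, $d=d_t$, and $F'$ reaches a state that fills $t$. The language $\mathcal{FL}(\tau)$ consists of the structures that reach a closed state with target $S$.

**Definition 7 (Realization)** A *realization* of $\tau$ gives a type $T_s$ to each state and a type $B_t$ to each open state, so that:

- $T_s$ is the target of $s$ when $s$ is closed;
- $T_t=\langle T_{t+1}\rangle^{d_t}B_t$ when $t$ is open;
- $T_s\vdash B_t$ if and only if $s\triangleright t$.

A realization defines a grammar $G$, which assigns $T_{(e,0)}$ to the word of $e$. By induction, the types of a structure are the $T_s$ for the states $s$ that it reaches. Hence $\mathcal{FL}(G)=\mathcal{FL}(\tau)$. Conversely, every grammar $G$ realizes a table $\tau(G)$, with one entry for each assignment of a type to a word.

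**Definition 8 (Coherent and solvable tables)** A table is *coherent* if closed states with the same target fill the same states. A *solution* is a map $v$ from states to $Q$ that sends each closed state to its target and satisfies

$$v(t)=\langle v(t+1)\rangle^{d_t}\cdot v(s)\qquad\text{whenever }s\triangleright t.$$

A table is *solvable* if it has a solution.

Only the pairs that belong to $\triangleright$ give equations. Solvability reduces to ordinary unification, with one variable $X_s$ for each state and with primitive types as constants. This is a simple instance of narrowing, which Hullot [15] applied to quasigroups.

**Property 9** *A table is solvable iff one can choose, for each pair $s\triangleright t$, one of the equations*

$$X_t=\langle X_{t+1}\rangle^{d_t}X_s,\qquad X_s=\langle X_{t+1}\rangle^{-d_t}X_t,$$

*so that the chosen equations have a unifier sending the variable of each closed state to its target. In particular, solvability is in NP, and a solution can be computed when one exists.*

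**Proof:** By (1), a solution is a unifier for some choice. Conversely, replace the variables left by a unifier by $S$ and take values. Either equation then gives the one in Definition 8. Unifiability is decidable in polynomial time. ■

Choosing the first equation everywhere gives the system of Buszkowski and Penn. The second equation exchanges functor and argument.

## 4 Realization Theorem

**Theorem 10** *A table has a realization if and only if it is coherent and solvable. A realization can be computed from any solution.*

**Corollary 11** *For every $k$, the FA languages of k-valued NL grammars are exactly the languages of the coherent solvable k-valued tables.*

The conditions are necessary. In a realization, closed states with the same target have the same type, and $v(s)=[T_s]$ is a solution because derivability preserves values.

For the converse, fix a coherent table with a solution $v$. For each open state $t$, put

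$$w(t)=\langle v(t+1)\rangle^{-d_t}\cdot v(t).$$

Then $s\triangleright t$ implies $v(s)=w(t)$.

For each pair $s\triangleright t$ with $s$ open, we shall place a *lock* in $B_t$ and a matching *key* in $B_s$. Circularity is avoided because enlarging the argument types makes every $T_s$ smaller in the derivability order. We can therefore fix an upper bound $U_s$ of $T_s$ before the argument types are defined.

### Construction of the Types

Let $R$ be the set of pairs $\rho=(s,t)$ such that $s$ is open and $s\triangleright t$. Choose distinct *new* primitive types $q$ and $r_\rho$, for $\rho\in R$, that occur in no $v(s)$.

Put $q^\circ=q/(q\backslash q)$. Then $q\vdash q^\circ$, but $q^\circ\nvdash q$ by Lemma 3. For each primitive type $p$ that is not new, define

$$\overline p=\langle q\rangle^+\langle q^\circ\rangle^-p,\qquad\widehat p=\langle q\rangle^+\langle q\rangle^-p.$$

We have $p\vdash\widehat p$ and $\overline p\vdash\widehat p$. The two operators of $\overline p$ do not form a lift.

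For a normal type $x$ without new primitive types, let $\overline x$ be obtained by substituting $\overline p$ for each primitive type $p$. Then $[\overline x]=x$. For such types,

$$y=\langle x\rangle^d\cdot z\quad\text{implies}\quad\overline y\ \vdash\ \langle\overline x\rangle^d\,\overline z\ \vdash\ \langle\overline x\rangle^d\langle\overline x\rangle^{-d}\,\overline y.\tag{2}$$

Indeed, in each case of (1), one of these two sequents is an axiom and the other adds a lift.

*Upper bounds.* Put $U_s=\widehat p$ if $s$ is closed with target $p$, and put $U_s=\langle U_{s+1}\rangle^{d_s}\,\overline{w(s)}$ if $s$ is open. Induction from the closed states, using (2), gives $\overline{v(s)}\vdash U_s$.

*Locks and keys.* For $\rho=(s,t)\in R$, put

$$X_\rho=\overline{v(s+1)},\qquad K_\rho=\langle r_\rho\rangle^+\langle r_\rho\rangle^-X_\rho,\qquad P_\rho=\langle r_\rho\rangle^+\langle r_\rho\rangle^-U_{s+1}.$$

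By Lemma 4(a), $X_\rho\vdash K_\rho\vdash P_\rho$ and $U_{s+1}\vdash P_\rho$. With $d=d_s$, define

$$\mathit{lock}_\rho=\langle P_\rho\rangle^{d}\langle K_\rho\rangle^{-d}\,\langle X_\rho\rangle^{d}\langle X_\rho\rangle^{-d},\qquad\mathit{key}_\rho=\langle K_\rho\rangle^{-d}\langle X_\rho\rangle^{d}.$$

A lock consists of two lifts, and a key is one lift.

*Argument types.* Let $t$ be open. If some closed state fills $t$, then $w(t)$ is its target $p$, and we put $Z_t=\widehat p$. Otherwise we put $Z_t=\overline{w(t)}$. Define

$$B_t=\Big(\prod_{(s,t)\in R}\mathit{lock}_{(s,t)}\Big)\Big(\prod_{(t,t')\in R}\mathit{key}_{(t,t')}\Big)\,Z_t,$$

where the products denote concatenation in any fixed order. The first two clauses of Definition 7 now determine the types $T_s$.

Since $\overline{w(t)}\vdash Z_t$, Lemma 4(a) gives $\overline{w(t)}\vdash B_t$ for every open $t$. For $\rho=(s,t)\in R$, it also gives

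$$\mathit{lock}_\rho\,\overline{w(t)}\vdash B_t,\qquad\mathit{key}_\rho\,\overline{w(s)}\vdash B_s.\tag{3}$$

By induction from the closed states, $T_s\vdash U_s$. In particular, $[T_s]=[U_s]=v(s)$.

**Proof of $s\triangleright t\Rightarrow T_s\vdash B_t$:** If $s$ is closed with target $p$, then $T_s=p\vdash\widehat p=Z_t\vdash B_t$.

Otherwise let $\rho=(s,t)$ and $d=d_s$. Then

$$\begin{aligned}
T_s=\langle T_{s+1}\rangle^dB_s
&\ \vdash\ \langle P_\rho\rangle^d\langle K_\rho\rangle^{-d}\,\langle X_\rho\rangle^d\,\overline{w(s)}\\
&\ \vdash\ \langle P_\rho\rangle^d\langle K_\rho\rangle^{-d}\,\langle X_\rho\rangle^d\langle X_\rho\rangle^{-d}\,\overline{v(s)}\\
&\ =\ \mathit{lock}_\rho\,\overline{w(t)}\ \vdash\ B_t.
\end{aligned}$$

The first line uses $T_{s+1}\vdash U_{s+1}\vdash P_\rho$ and the key in (3). The second uses (2). The third uses $v(s)=w(t)$ and the lock in (3). ■

For the other implication, call a type *inert* if it is some $K_\rho$ or some $\overline x$. Each $X_\rho$ is inert.

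**Lemma 12** *No type $T_s$ derives an inert type.*

**Proof:** We use induction from the closed states. Let $Y$ be inert. Its last two operators are $\langle q\rangle^+\langle q^\circ\rangle^-$, which do not form a lift. By Lemma 4(b), no primitive type derives $Y$. This settles the case where $s$ is closed.

If $s$ is open and $T_s\vdash Y$, then $T_{s+1}$ derives a label of $Y$, by Lemma 4(c). Each label of $Y$ is inert or is one of $q$, $q^\circ$, $r_\rho$. The induction hypothesis excludes the inert labels. The others have a new primitive type as their value, whereas $[T_{s+1}]=v(s+1)$. ■

**Proof of $T_s\vdash B_t\Rightarrow s\triangleright t$:** Suppose first that $s$ is closed with target $p$. By Lemma 4(b), $B_t$ is a sequence of lifts followed by $p$. The last two operators of $\overline{w(t)}$ do not form a lift, so $Z_t=\widehat p$. Thus some closed state with target $p$ fills $t$. By coherence, $s\triangleright t$.

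Suppose now that $s$ is open, and let $d=d_s$. Lemma 4(c) gives

$$B_t=u\langle C\rangle^dY,\qquad T_{s+1}\vdash C,\qquad Y\vdash B_s.$$

By Lemma 12, $C$ is not inert. Comparing values shows that it is neither $q$ nor $q^\circ$. The displayed operator is therefore the first operator of some $\mathit{lock}_\rho$, where $\rho=(s_1,t)\in R$ and $d_{s_1}=d$. Hence $Y$ begins with $\langle K_\rho\rangle^{-d}$.

Apply Lemma 4(c) to $Y\vdash B_s$. It gives an operator $\langle C'\rangle^{-d}$ of $B_s$, preceded by an even number of operators, such that $K_\rho\vdash C'$. A third application shows that $r_\rho$ derives a label of $C'$. That label has value $r_\rho$, so $r_\rho$ occurs in $C'$.

The only operators of the argument types in which $r_\rho$ occurs are the first two of $\mathit{lock}_\rho$ and the first of $\mathit{key}_\rho$. The first operator of the lock has sign $d$, not $-d$. The second is preceded by an odd number of operators. Therefore $\mathit{key}_\rho$ is one of the keys of $B_s$. By the definition of $B_s$, this means that $s=s_1$, and so $s\triangleright t$. This completes the proof of Theorem 10. ■

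**Example 1** Deleting a pair $s\triangleright t$ with $s$ open preserves coherence and solvability. Any set of such combinations can therefore be forbidden in a grammar without changing the other combinations or increasing $k$. The restriction on pronouns in [7, Example 2] is an instance of this general freedom.

## 5 Learnability Theorems

In this section, a *rigid language* is the FA language of a rigid NL grammar.

### 5.1 Every consistent sample has a least rigid language

The *signature* of a word $a$ is $\sigma(a)=(a,0)$. If $\sigma(F)=(a,i)$, then $\sigma(App^d(F,F'))=(a,i+1)$. In a rigid table we identify entries with their words, so that a structure can reach no state other than its signature.

The *features* of a structure $F$ are its *root feature* $\sigma(F)$ and the triples $(\sigma(F_1),d,\sigma(F_2))$ for its substructures $App^d(F_1,F_2)$.

**Definition 13 (Table of a sample)** The table $\tau(D)$ has one entry for each word $a$ occurring in the sample $D$. Let $m_a$ be the largest $i$ such that $(a,i)$ is the signature of a substructure of a member of $D$.

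1. If some $(a,i)$ is a root feature of $D$, we require every such $i$ to equal $m_a$. The entry $a$ gets arity $m_a$ and target $S$.
2. Otherwise $a$ gets arity $m_a+1$ and a fixed target $p_0\ne S$. We call $(a,m_a+1)$ a *dummy* state.
3. For each feature $(t,d,s)$ of $D$, put $d_t=d$ and $s\triangleright t$. We require these signs to agree. The remaining signs are $+$.
4. Whenever a closed state with target $S$ fills $t$, let every such state fill $t$.

If a requirement fails, $\tau(D)$ is undefined.

This table depends only on the features of $D$, and is computable in polynomial time. When it is defined, its language contains $D$. It is coherent, since dummy states fill nothing.

**Theorem 14** *A sample $D$ is consistent with a rigid NL grammar iff $\tau(D)$ is defined and solvable. In that case, $\mathcal{FL}(\tau(D))$ is the least rigid language containing $D$.*

**Proof:** If $\tau(D)$ is defined and solvable, its language is rigid by Theorem 10, and contains $D$.

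Conversely, let $D\subseteq\mathcal{FL}(G)$ with $G$ rigid. Every root feature of $D$ is a closed state of $\tau(G)$ with target $S$. Every feature $(t,d,s)$ satisfies $d_t=d$ and $s\triangleright t$ in $\tau(G)$. Thus $\tau(D)$ is defined. Since $\tau(G)$ is coherent, the pairs added in step 4 also hold in $\tau(G)$.

No structure reaches a dummy state. By induction, a structure that reaches a state in $\tau(D)$ reaches the same state in $\tau(G)$. Hence $\mathcal{FL}(\tau(D))\subseteq\mathcal{FL}(G)$.

Finally, restrict a solution of $\tau(G)$ to the non-dummy states of $\tau(D)$ and give the dummy states the value $p_0$. They occur in no equation, so this solves $\tau(D)$. ■

**Example 2** Let $D$ consist of $BApp(John,runs)$, $BApp(John,talks)$ and $BApp(water,runs)$. Every rigid AB grammar for $D$ gives $John$ and $water$ the same type, and so generates $BApp(water,talks)$. The table $\tau(D)$ only forces them to have the same value. It is solvable, and its language is exactly $D$.

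### 5.2 Rigid NL languages are learnable with polynomial update time

Collecting local features is a familiar way to learn locally testable languages [16]. Theorem 10 adds that, for NL, this method never leaves the class being learned.

**Theorem 15** *The polynomial-time algorithm $D\mapsto\tau(D)$ learns the rigid languages. Each hypothesis describes the least rigid language containing the data. If the target is $\mathcal{FL}(G)$ and $\tau(G)$ has $N$ states, some set of at most $N^2+N$ examples suffices for convergence. Moreover, every non-empty family of rigid languages has a rigid intersection.*

**Proof:** Let $L\subseteq\mathcal{FL}(G)$. The members of $L$ have at most $N$ root features and $N^2$ triples in all. Choose a sample $D_0\subseteq L$ of at most $N^2+N$ structures that shows them all.

Then $\tau(D)=\tau(D_0)$ for every sample $D$ with $D_0\subseteq D\subseteq L$. Taking $D=D_0\cup\{F\}$ for each $F\in L$ gives $L\subseteq\mathcal{FL}(\tau(D_0))$. By Theorem 14, $\mathcal{FL}(\tau(D_0))$ is rigid and is included in every rigid language containing $L$. It therefore equals $L$ whenever $L$ is a rigid language or an intersection of rigid languages. ■

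Property 9 and Theorem 10 turn each hypothesis into a lexicon. The next result shows that this last step is hard.

### 5.3 Consistency with a rigid NL grammar is NP-complete

Here the alphabet is part of the input. The corresponding problem for rigid AB grammars is solved in polynomial time by unification [1,2].

**Theorem 16** *For every $k$, deciding whether a sample is consistent with a k-valued NL grammar is in NP. For $k=1$ the problem is NP-complete. Unless P = NP, no polynomial-time algorithm finds a rigid grammar for every finite rigid language listed in full.*

**Proof of membership in NP:** Guess an index in $\{1,\dots,k\}$ for each leaf of the sample. The sample has a k-valued grammar iff one of the resulting samples over $\Sigma\times\{1,\dots,k\}$ has a rigid grammar. Apply Theorem 14 and Property 9.

**Proof of hardness:** We reduce from positive one-in-three satisfiability, which is NP-complete [17]. An instance is a set of triples of Boolean variables, and exactly one variable of each triple must be true.

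Take unknowns $a,b$ ranging over $Q$, and one more unknown for each Boolean variable. Impose $b=\langle a\rangle^+\cdot a$, which forces $a\ne b$ because the action is free. For each variable $x$ and each triple $(x,y,z)$, impose the following equations in $\mathbb F$:

$$\langle a\rangle^-\langle x\rangle^+\langle b\rangle^-=\langle b\rangle^-\langle x\rangle^+\langle a\rangle^-,\qquad
\langle x\rangle^+\langle a\rangle^-\langle y\rangle^+\langle a\rangle^-\langle z\rangle^+=\langle b\rangle^+.$$

The first holds if $x\in\{a,b\}$. Otherwise its two sides are distinct reduced words. If $j$ of $x,y,z$ equal $b$ and the others equal $a$, the second says that $g^j=g$, where $g=\langle b\rangle^+\langle a\rangle^-\ne1$. This means $j=1$. The system is thus solvable iff the instance is satisfiable.

An equation $g=1$ in $\mathbb F$ is equivalent to $g\cdot a=a$. By naming the intermediate results of this action, we obtain a system of linear size whose equations all have the form $X=\langle Z\rangle^+\cdot Y$. Negative signs are removed by exchanging $X$ and $Y$.

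Make each unknown a word. For each equation $X=\langle Z\rangle^+\cdot Y$, take three further words $e,f,m$ and put into $D$ the structures

$$FApp(e,X),\quad FApp(e,m),\quad FApp(f,Z),\quad FApp(f,FApp(m,Y)).$$

The table $\tau(D)$ is defined. Its equations for $(e,0)$ and $(f,0)$ can be satisfied, by a choice of the values of these two states, exactly when

$$v(m,0)=v(X,0)\quad\text{and}\quad v(m,1)=v(Z,0).$$

Its remaining equation is $v(m,0)=\langle v(m,1)\rangle^+\cdot v(Y,0)$. Hence $\tau(D)$ is solvable iff the system is, and Theorem 14 gives NP-hardness.

For this sample, $\mathcal{FL}(\tau(D))=D$. When the instance is satisfiable, $D$ is therefore a rigid language listed in full. An algorithm as in the last assertion could be run on $D$ for its polynomial time bound, and its output tested for consistency with $D$. The test takes polynomial time, since Lemma 3 decides derivability by dynamic programming on pairs of subtypes. This would decide the instance in polynomial time. ■

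## 6 Collapse Theorem

We now add the product, with its rules: from $\Gamma[(A,B)]\vdash C$ infer $\Gamma[A\bullet B]\vdash C$, and from $\Gamma\vdash A$ and $\Delta\vdash B$ infer $(\Gamma,\Delta)\vdash A\bullet B$. We call this calculus $NL^\bullet$. Commas in antecedents can be read as products. Derivability between types is the least preorder for which $A\bullet B\vdash C$, $A\vdash C/B$ and $B\vdash A\backslash C$ are equivalent [4]. Definition 1 is unchanged, and the main type $S$ is still primitive.

### 6.1 The free quasigroup

The free quasigroup $Q^\bullet$ on $Pr$ is the algebra of types modulo the identities

$$\begin{array}{lll}
(x/y)\bullet y=x,&(x\bullet y)/y=x,&x/(y\backslash x)=y,\\
y\bullet(y\backslash x)=x,&y\backslash(y\bullet x)=x,&(x/y)\backslash x=y.
\end{array}$$

Read from left to right, these identities give each type $A$ a unique normal form $[A]$ (Evans [18]). This extends Definition 5, and we identify $Q^\bullet$ with the set of normal forms. The equalities $[A\bullet B]=[C]$, $[A]=[C/B]$ and $[B]=[A\backslash C]$ are equivalent, so derivability again preserves values.

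If $x$ and $y$ are normal and $z=[x\bullet y]$, then one of the following holds as an equality of types:

$$x=z/y,\qquad y=x\backslash z,\qquad z=x\bullet y.\tag{4}$$

**Definition 17 (Weightings)** A *k-valued weighting* $h$ assigns to each word a set of at most $k$ elements of $Q^\bullet$. The language $\mathcal W(h)$ consists of the binary trees over $\Sigma$ that have value $S$ for some replacement of each leaf $a$ by an element of $h(a)$. Internal nodes are read as products.

A set of trees is *regular* if a finite bottom-up tree automaton recognizes it.

**Theorem 18** *A set $L$ of binary trees over $\Sigma$ equals $\mathcal{BL}(G)$ for some k-valued $NL^\bullet$ grammar $G$ iff $L$ is regular and $L\subseteq\mathcal W(h)$ for some k-valued weighting $h$.*

The proof is given in Section 6.3. Let $V_h$ be the finite set consisting of $S$ and all subtypes of the types assigned by $h$.

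**Lemma 19** *If a tree with leaves in $V_h$ has value $S$, then all its subtrees have values in $V_h$.*

**Proof:** We show by induction that either all subtrees of a tree have values in $V_h$, or its value is a product outside $V_h$. Let $x$ and $y$ be the values of its two children. If both are in $V_h$, the claim follows from (4).

Suppose that $x$ is a product outside $V_h$. Then $x\ne z/y$. Also $y\ne x\backslash z$, because $y$ is a product or belongs to $V_h$, which is closed under subtypes. So the value is $x\bullet y$, which lies outside $V_h$. The other case is symmetric. ■

### 6.2 Exact meets and joins

The next lemma is Foret's conjoinability theorem [9]. We prove it because we need the particular bounds, which are variants of Lambek's [19] with an extra primitive type $e$.

**Lemma 20** *If $[A]=[B]$, then $A$ and $B$ have a common upper bound and a common lower bound for $\vdash$.*

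**Proof:** If $A\vdash D$ and $B\vdash D$, put

$$M=\big(A/((D/e)\backslash D)\big)\bullet\big((D/e)\backslash B\big).\tag{5}$$

The second factor derives $(D/e)\backslash D$, so $M\vdash A$. Since $e\vdash(D/e)\backslash D$, the first factor derives $D/e$, so $M\vdash B$.

If instead $D\vdash A$ and $D\vdash B$, put

$$J=\big(A\bullet(D\backslash(D\bullet e))\big)\big/\big(B\backslash(D\bullet e)\big).\tag{6}$$

The denominator derives $D\backslash(D\bullet e)$, so $A\vdash J$. The product of $B$ and the denominator derives $D\bullet e$, which derives the numerator. So $B\vdash J$.

Thus two types have a common upper bound iff they have a common lower bound. This relation is transitive, since two upper bounds of the same type have that type as a common lower bound. It is a congruence, since each connective is monotone or antitone in each argument. It contains the six identities, since in each of them one side derives the other. ■

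To control what else these bounds derive, we use finite models.

**Definition 21 (Models)** A *model* has a finite set $W$ of points, a weight $\omega(m)\in Q^\bullet$ for each point, and a partial product satisfying $\omega(mn)=[\omega(m)\bullet\omega(n)]$. Write $W_x$ for the set of points of weight $x$. The model also gives a set $\|p\|\subseteq W_p$ for each $p\in Pr$. Put

$$\begin{aligned}
\|A\bullet B\|&=\{mn\mid m\in\|A\|,\ n\in\|B\|,\ mn\text{ is defined}\},\\
\|A/B\|&=\{m\in W_{[A/B]}\mid mn\in\|A\|\text{ whenever }n\in\|B\|\text{ and }mn\text{ is defined}\},
\end{aligned}$$

and define $\|B\backslash A\|$ symmetrically.

We always have $\|A\|\subseteq W_{[A]}$. The relation "$[A]=[B]$ and $\|A\|\subseteq\|B\|$" is a preorder satisfying the residuation equivalences. Hence $A\vdash B$ implies $\|A\|\subseteq\|B\|$.

**Lemma 22** *Consider a model, a finite set $\Phi$ of types, types $A,B$ with $[A]=[B]=x$, and a set $Z\subseteq W_x$.*

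- (a) *If $Z\subseteq\|A\|\cap\|B\|$, there are a type $M$ with $M\vdash A$ and $M\vdash B$, and an extension of the model in which $\|M\|=Z$.*
- (b) *If $Z\supseteq\|A\|\cup\|B\|$, there are a type $J$ with $A\vdash J$ and $B\vdash J$, and an extension of the model in which $\|J\|=Z$.*

*In both cases, the partial product on old points and the interpretations of the types of $\Phi$ are unchanged.*

**Proof:** By Lemma 20, choose a common upper bound $D$ in case (a) and a common lower bound $D$ in case (b). Choose $e\in Pr$ that occurs in none of $\Phi,A,B,D$ and in no weight. We keep $\|e\|=\emptyset$.

Every added point will have a weight containing $e$, and every added product will have a new point as a factor. By induction, every type without $e$ then keeps its interpretation, because computing it involves only old points.

(a) Take $M$ from (5). Its factors have values $x/e$ and $e$. For each $m\in Z$, add points $m'$ and $m''$ of these weights, with the single product $m'm''=m$. Since $m\in\|A\|$, the point $m'$ belongs to the first factor. Since $m\in\|B\|$, the point $m''$ belongs to the second. No old point has either weight, so $\|M\|=Z$.

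(b) Take $J$ from (6). Its denominator has value $e$ and its numerator has value $x\bullet e$. For each $m\in W_x\setminus Z$, add points $m'$ and $m''$ of these weights, with the single product $mm'=m''$. Since $m\notin\|B\|$, the point $m'$ belongs to the denominator. Since $m\notin\|A\|$, the point $m''$ does not belong to the numerator. Thus $m\notin\|J\|$. A point of $Z$ has no product with a point of weight $e$, so it belongs to $\|J\|$. ■

### 6.3 Every regular subset of $\mathcal W(h)$ is k-valued

**Proof of Theorem 18, necessity:** Let $h(a)$ be the set of values of the types of $a$. Then $\mathcal{BL}(G)\subseteq\mathcal W(h)$.

Regularity is a known consequence of interpolation [20,21]: if $\Gamma[\Delta]\vdash C$, then $\Delta\vdash D$ and $\Gamma[D]\vdash C$ for some subtype $D$ of a type of the sequent. For a tree $t$, let $\delta(t)$ be the set of those types, among $S$ and the subtypes of the lexicon, that some typing of $t$ derives. Interpolating twice shows that $\delta(t_1)$ and $\delta(t_2)$ determine $\delta((t_1,t_2))$. This gives a finite automaton.

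**Proof of Theorem 18, sufficiency:** Let $L\subseteq\mathcal W(h)$ be recognized by a complete deterministic automaton, with leaf states $\delta(a)$ and transitions $\delta(\alpha,\beta)$. We start from the following model.

- Its points, called *original*, are the pairs $(\alpha,x)$ of a state and an element of $V_h$. The weight of $(\alpha,x)$ is $x$.
- The product $(\alpha,x)(\beta,y)=(\delta(\alpha,\beta),[x\bullet y])$ is defined exactly when $[x\bullet y]\in V_h$.
- The set $\|S\|$ consists of the points $(\alpha,S)$ with $\alpha$ accepting. The other primitive types have empty interpretations.

We shall extend this model, keeping $\|S\|$ fixed, and find a type $C_m$ of value $\omega(m)$ for each original point $m$, such that

$$\|C_m\|=\{m\},\qquad C_m\bullet C_n\vdash C_{mn}\ \text{ if }mn\text{ is defined},\qquad C_m\vdash S\ \text{ if }m\in\|S\|.\tag{7}$$

By (4), in each product $mn=l$ of original points, one of the three weights has the other two as its immediate subtypes. Call the corresponding point the *apex* of the product. We treat the points in order of increasing size of weight, and meet the requirement for a product when its apex is treated. In every use of Lemma 22, $\Phi$ contains $S$ and all the types constructed so far.

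Let $o$ be the next point, and let $x$ be its weight. Apply Lemma 22(b) with $A=B=x$ and $Z=W_x$. Then apply (a) to two copies of the result, with $Z=\{o\}$. This gives a type $C$ of value $x$ with $\|C\|=\{o\}$. There are now two cases.

- Suppose that $x$ is a product. The requirements with apex $o$ have the form $C_m\bullet C_n\vdash C_o$ with $mn=o$. Each left side is already defined, has value $x$, and has interpretation $\{o\}$. Combine them with $C$, one at a time, by Lemma 22(b) with $Z=\{o\}$.
- Suppose that $x$ is not a product. The requirements can be written $C_o\vdash C_l/C_n$ with $on=l$, or $C_o\vdash C_m\backslash C_l$ with $mo=l$, or $C_o\vdash S$ with $o\in\|S\|$. Each right side is already defined, has value $x$, and contains $o$ in its interpretation. Combine them with $C$, one at a time, by Lemma 22(a) with $Z=\{o\}$.

The resulting type is $C_o$. After finitely many steps, (7) holds.

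Let $G$ assign to each word $a$ the types $C_{(\delta(a),x)}$ for $x\in h(a)$. This grammar is k-valued.

Consider a typing $\Gamma$ of a tree $t$ by $G$, and suppose that $\Gamma$ has value $S$. By Lemma 19, the product of the corresponding original points is defined. It equals $m=(\alpha,S)$, where $\alpha$ is the state that the automaton reaches on $t$. By (7), $\Gamma\vdash C_m$ and $\|\Gamma\|=\{m\}$.

If $t\in L$, such a typing exists because $L\subseteq\mathcal W(h)$. Then $m\in\|S\|$, so $\Gamma\vdash C_m\vdash S$. Conversely, if a typing $\Gamma$ derives $S$, it has value $S$, and $m\in\|\Gamma\|\subseteq\|S\|$. So $\alpha$ is accepting and $t\in L$. ■

### 6.4 Three types per word generate all context-free languages

**Theorem 23** *Let $\mathcal C_k$ be the class of string languages of k-valued $NL^\bullet$ grammars. Then*

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3=\mathcal C_4=\cdots,$$

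*and $\mathcal C_3$ is the class of all context-free languages without the empty string.*

**Proof:** Every language of $\mathcal C_k$ is the yield of a regular tree language, and so is context-free.

Conversely, every context-free language without the empty string has an AB grammar whose types have the forms $p$, $p/q$ and $(p/q)/r$, with $p,q,r$ primitive [22]. The bracketings of its derivations form a regular set $L$. Replacing every primitive type by $S$ shows that $L\subseteq\mathcal W(h)$, where

$$h(a)=\{S,\ S/S,\ (S/S)/S\}\quad\text{for every }a.$$

Theorem 18 gives a 3-valued grammar.

For the strict inclusions, suppose that a grammar generates both $a$ and $aa$, and let $h$ be its weighting. Then $S\in h(a)$. By (4), $h(a)$ also contains $x$ and $y$ with $x=S/y$ or $y=x\backslash S$. The grammar is therefore not rigid, and if it is 2-valued, then $h(a)$ is $\{S,S/S\}$ or $\{S,S\backslash S\}$. In particular $a^+$, which is generated by $a\mapsto S,\,S/S$, lies in $\mathcal C_2\setminus\mathcal C_1$.

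Finally, suppose that a 2-valued grammar generates

$$K=\{a,b,aa,bb\}\cup\{a^nb^na^mb^m\mid n,m\ge1\}.$$

Then $V_h\subseteq\{S,S/S,S\backslash S\}$. By Lemma 19 and (4), every internal node of a generated tree has value $S$ and has a child whose value is not $S$. That child must be a leaf. A regular set of trees in which every internal node has a leaf child has a linear context-free yield. But $K$ differs by a finite set from the standard non-linear language $\{a^nb^na^mb^m\mid n,m\ge1\}$, so it is not linear. Hence $K\in\mathcal C_3\setminus\mathcal C_2$. ■

## 7 Conclusion

**Languages of k-valued grammars.** A bound of $k$ types per word allows each word at most $k$ values in the free quasigroup. Within that constraint, grammars without product enforce exactly the local conditions expressed by coherent tables, and grammars with product enforce every finite-state condition on trees.

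**Learning from functor-argument structures.** Unification with reversible applications, followed by the construction of Section 4, plays for NL the role that the algorithm of Buszkowski and Penn plays for AB. A rigid language can be learned efficiently as a table, although finding its types is NP-hard. Our hardness proof uses an unbounded alphabet. For $k\ge2$ we have shown that consistency is in NP, but we do not claim an efficient learner.

**The role of product.** The finiteness argument of [7] depends on the absence of product. With product, every regular subset of the trees of the AB grammar $a\mapsto S/S$, $b\mapsto S$ is generated by a rigid grammar, although each functor in these trees takes only one argument.

The table below compares the three systems. An asterisk marks a result of this paper.

| | AB | NL without product | NL with product |
|---|---|---|---|
| k-valued structure languages | given by the lexicon | coherent solvable tables* | regular subsets of $\mathcal W(h)$* |
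| Hierarchy of string languages | strict [2] | strict [12] | three levels* |
| Least rigid language of a consistent FA sample | polynomial [1,2] | polynomial, as a table* | – |
| Rigid consistency for FA samples | polynomial [1,2] | NP-complete* | – |
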